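# Logarithmic Segments Are Necessary and Sufficient to Find a Best Arm for Every Context in Piecewise Stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the piecewise stationary linear bandit model of Hou, Tan and Zhong, one of $N$ hidden contexts is redrawn at each unknown changepoint. We determine how long the stationary segments must be for an agent to find a short list of arms containing an $\varepsilon$-best arm for every context of non-negligible probability. The existing guarantee needs segments of length $\Omega(d\ln(1/\delta)/\Delta_c^2)$, where $d$ is the dimension, $\delta$ the error probability and $\Delta_c$ the separation between contexts.

We prove that the threshold for polynomial sample complexity is $\Theta(\varepsilon^{-2}\ln N)$. It does not depend on the dimension, the number of arms, the confidence or the separation. Above the threshold, our algorithm returns at most $2N$ arms, without ever detecting a changepoint or recognizing a context. If the segments are shorter by a factor $\kappa$ and a moderately longer list is allowed, then $N^{\tilde\Theta(\kappa^{1/3})}$ segments are necessary and sufficient. This law holds down to a second threshold, $\varepsilon^{-1/2}\ln N$ up to a factor $\ln(1/\varepsilon)$, below which no amount of data suffices.

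## 1 Introduction

Many environments move among a few recurring regimes, and different regimes favor different actions. A retailer with a huge catalog may face only a few kinds of demand. It would like a shortlist that contains a nearly best item for each kind. The difficulty is that the current regime is not announced, and it may end long before the catalog can be explored.

Hou, Tan and Zhong [1] modeled such environments as *piecewise stationary linear bandits* (PSLB). They studied the best arm on average over the contexts and, in their last appendix, the *$\varepsilon$-best arm tuple*, which consists of one $\varepsilon$-best arm for each context. Their algorithms detect each changepoint and align the new segment with a context seen earlier. The analysis needs a distinguishability condition which, with their choice of detection threshold, requires
$$L_{\min}=\Omega\big(d\ln(K/\delta)/\Delta_c^2\big).$$
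Here $L_{\min}$ is the minimum segment length and $K$ is the number of arms. Conditions of this kind are standard in piecewise stationary bandits [2, 3], and [1] asks whether they can be weakened or removed.

The question is most pressing for the tuple. An average over contexts can be estimated by averaging over time, but the best arm of one context seems to require knowing when that context is active. We show that it does not, and we find the condition on segment length that is actually needed.

**Main Contributions.** Our **first** contribution is an algorithm, *Piecewise-Stationary $\varepsilon$-Best List Identification* (PS$\varepsilon$BLI). If $L_{\min}\ge C\varepsilon^{-2}\ln(N/\bar p)$, it returns at most $2N$ arms, including an $\varepsilon$-best arm for every context of probability at least $\bar p$. With $L_{\max}$ the maximum segment length, it takes
$$L_{\max}\,d^2\ln(K/\delta)\cdot\mathrm{poly}(N,1/\varepsilon,1/\bar p)$$
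steps. No separation or rank condition is imposed. A variant returns at most $N$ arms, with a polynomial whose degree depends on $\varepsilon$.

**Secondly,** we prove that the length $\varepsilon^{-2}\ln N$ is optimal up to a constant factor. The lower bound holds even when the changepoints are revealed and the contexts are $2\varepsilon$-separated.

**Thirdly,** we determine what happens for shorter segments. For segments of length about $L$, put $\kappa=\ln N/(\varepsilon^2L)$. Corollary 5.1 gives the following picture, where $\tilde\Theta$ hides a power of $\ln\kappa$.

| Segment length | Minimax number of segments |
|---|---|
| $L\gtrsim\varepsilon^{-2}\ln N$ | $N^{O(1)}$ |
| $\varepsilon^{-1/2}\ln N\lesssim L\ll\varepsilon^{-2}\ln N$ | $N^{\tilde\Theta(\kappa^{1/3})}$ |
| $L\lesssim\varepsilon^{-1/2}\ln N/\ln(1/\varepsilon)$ | infinite |

**Related work.** The closest result is the tuple guarantee of [1]. It has a much smaller polynomial dependence on $1/\bar p$ and $1/\varepsilon$ than ours, but it applies only under the distinguishability condition. Later work on non-stationary best arm identification [4, 5] seeks a single arm.

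When changepoints are revealed, the model becomes an episodic latent bandit. Clustering whole episodes takes length $\tilde\Omega(K/\Delta_c^2)$ [6]. Kwon et al. [7] learn a near-optimal policy from $\mathrm{poly}(K)+\mathrm{poly}(N,L)^{\min(N,L)}$ samples, and they obtain polynomial complexity for separated contexts at length $\tilde O(N^2/\Delta_c^2)$. Azizi et al. [8] compete with the best set of $N$ arms on adversarial tasks. Their general bound gives per-step regret $\varepsilon$ once tasks have length $\tilde\Omega(N^3/\varepsilon^2)$. The length we need is exponentially smaller in $N$.

For passively sampled mixtures, exact recovery requires batches of size $2N-1$ [9]. Mixed linear regression can be learned from smaller batches [10, 11]. Those guarantees concern prediction on a typical covariate. They do not give dimension-free segment lengths here, because a context may differ from the others only at its best arm.

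Several of our tools have precedents. Barvinok [12] combined Chebyshev polynomials with a small spanning set to approximate a known convex body by a polytope. Our selection step adapts that idea to unobserved contexts and noisy measurements. We also use barycentric spanners [13], the determinant potential of linear bandits [14], and Richardson extrapolation. Small spanning sets of queries appear in [7] and in the learning of low-rank sequence models [15]. The lower bound follows the strategy of matching moments in dimension about $\ln N$, used by Regev and Vijayaraghavan [16] for Gaussian mixtures.

## 2 Problem Setup

An instance has a set $\mathcal X$ of $K$ arms spanning $\mathbb R^d$, and contexts $\theta_1,\dots,\theta_N$ with $|x^\top\theta_j|\le1$ for all $x\in\mathcal X$. Context $j$ has probability $p_j\ge0$, so $N\ge2$ is only an upper bound on the number of contexts.

The changepoints $\mathcal C=\{1=t_1<t_2<\cdots\}$ are deterministic and satisfy $L_{\min}\le t_{l+1}-t_l\le L_{\max}$. At each changepoint a context is drawn independently from $(p_j)$, and it stays active until the next one. Let $j_t$ be the context active at time $t$.

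Pulling $x_t$ gives the return $Y_t=x_t^\top\theta_{j_t}+\eta_t$. Given the context sequence, the past and $x_t$, the noise $\eta_t$ has an unknown zero-mean law on $[-1,1]$ that depends only on $(x_t,j_t)$. In particular, two-valued returns are allowed. The agent knows $\mathcal X$, $N$, $L_{\min}$ and $L_{\max}$.

Fix $\varepsilon,\bar p\in(0,1]$ and $\delta\in(0,1/4]$. A set $\mathcal A\subseteq\mathcal X$ is a *valid list* if
$$\max_{x\in\mathcal A}x^\top\theta_j\ \ge\ \max_{x\in\mathcal X}x^\top\theta_j-\varepsilon\qquad\text{whenever }p_j\ge\bar p .$$
Thus a valid list contains an $\varepsilon$-best arm tuple in the sense of [1], without the context labels. An algorithm is *PAC with size $M$* if, on every instance, with probability at least $1-\delta$ it stops and returns a valid list of at most $M$ arms. Its stopping time is $\tau$. The letters $c$ and $C$ denote positive universal constants, which may differ between statements.

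## 3 Algorithms

### 3.1 Why Contexts Cannot Be Aligned

Take the arms $e_1,\dots,e_N$, the equally likely contexts $2\varepsilon e_1,\dots,2\varepsilon e_N$, and returns $\pm1/2$, with $\varepsilon\le1/8$. Even an agent that knows this instance needs $\Omega(N/\varepsilon^2)$ pulls within a segment to recognize its context, by the standard lower bound for bandits [17]. At length $O(\varepsilon^{-2}\ln N)$, segments therefore cannot be labeled. We work with correlations averaged over all contexts instead.

For functions $f,g$ on $[N]$, let $\langle f,g\rangle=\sum_jp_jf(j)g(j)$, with norm $\|\cdot\|$. We identify $f$ with the vector $(\sqrt{p_j}f(j))_j\in\mathbb R^N$. Note that
$$|f(j)|\le\|f\|/\sqrt{\bar p}\qquad\text{if }p_j\ge\bar p.\tag{3.1}$$

A return $Y\in[-2,2]$ can be turned into a coin that lands heads with probability $\frac12+\frac Y4$. For arm $x$ under context $j$, this coin has bias
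$$u_x(j)=\tfrac12+\tfrac14x^\top\theta_j\in[\tfrac14,\tfrac34].$$
The probability of $s$ heads in $m$ pulls is the *feature*
$$b_{x,m,s}=\binom ms u_x^s(1-u_x)^{m-s},\qquad 0\le s\le m.$$
All features lie in $\mathbb R^N$, however large $d$, $K$ and $m$ are.

Our plan is to form combinations of features that are nearly zero wherever an arm's mean is below a given level. Suppose that a few such combinations approximately span the others. Then every context in which some arm reaches the level must be served by one of these few.

### 3.2 Piecewise-Stationary $\varepsilon$-Best List Identification

PS$\varepsilon$BLI has three subroutines. They share a degree $D\ge1$ with $4D+4\le L_{\min}$.

**Two-Stride Probing (TSP).** Let $\lambda^*$ be the G-optimal allocation on $\mathcal X$. A *probe* of a pair $(y,y')$ consists of $n=2D+2$ pulls: $D$ of $y$, then $D$ of $y'$, then two arms drawn independently from $\lambda^*$.

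A constant fraction of probes may straddle a changepoint, while we need an inverse-polynomial bias. However, spreading a randomly placed probe over twice the time almost exactly doubles the chance that a changepoint falls between any two consecutive pulls. Twice the compact probe minus the spread probe therefore cancels the bias. Appendix C gives the procedure and proves the following.

**Lemma 3.1.** *Let $\xi,\delta'\in(0,1)$. For a pair $(y,y')$, TSP uses $\lceil100d^2\xi^{-2}\ln(2/\delta')\rceil$ rounds of $\lceil4n/\xi\rceil+2n+L_{\max}$ steps each. It estimates all the numbers*
$$\langle b_{y,m,s},\,u_x^e\,b_{y',m',s'}\rangle,\qquad x\in\mathcal X,\quad e\in\{0,1,2\},\quad m,m'\le D.$$
*Conditionally on the probes of earlier calls, each estimate has error at most $\xi$ with probability at least $1-\delta'$.*

**Certified Embedding (CE).** Probing all pairs would cost a factor $K^2$. CE probes the pairs of a small set $S$ and extrapolates to the other arms through Pascal's rule,
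$$b_{x,m,s}=(1-u_x)\,b_{x,m-1,s}+u_x\,b_{x,m-1,s-1}.\tag{3.2}$$
Terms whose indices are out of range are zero. Extrapolating one degree at a time could amplify errors exponentially, so CE fits all degrees at once.

Given an accuracy $\zeta\in(0,1]$, set
$$\gamma=\frac{\zeta}{10(D+1)^2},\qquad S_{\max}=1+\Big\lfloor2N\log_2\frac{6(D+1)}{\gamma^2}\Big\rfloor,$$
$$Q=S_{\max}(D+1)^2,\qquad\xi=\frac{\gamma^2}{32Q},\qquad\delta'=\frac{\delta}{3KQ^2}.$$
Let $\mathcal B(S)$ be the indexed family of features $b_{y,m,s}$ with $y\in S$ and $m\le D$. It has at most $Q$ members. For a coefficient vector $\omega$, write $f_\omega=\sum_{b\in\mathcal B(S)}\omega_bb$.

TSP estimates every entry of the quadratic form $(\omega,\omega')\mapsto\|f_\omega+u_xf_{\omega'}\|^2$. Let $\hat F_x(\omega,\omega')$ be the estimated form plus $2Q\xi(\|\omega\|_2^2+\|\omega'\|_2^2)$.

A *certificate* for $x$ is a family $(\omega_{m,s})_{0\le s\le m\le D}$ with $\|\omega_{m,s}\|_2\le1$, in which $\omega_{0,0}$ is the unit vector of a constant feature $b_{y,0,0}=1$, and
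$$\hat F_x(\omega_{m,s}-\omega_{m-1,s},\ \omega_{m-1,s}-\omega_{m-1,s-1})\le9\gamma^2\qquad(1\le m\le D,\ 0\le s\le m).\tag{3.3}$$
In words, the functions $f_{\omega_{m,s}}$ nearly obey (3.2).

> **Algorithm 1: Certified Embedding**
> 1. Let $S$ consist of one arbitrary arm.
> 2. Run TSP on every pair in $S\times S$ that has not been probed.
> 3. If some arm has no certificate, append it to $S$ and go to step 2. Abort if this would make $|S|>S_{\max}$.
> 4. Symmetrize the estimated Gram matrix of $\mathcal B(S)$. Keep the positive eigenvalues among its $N$ largest, set the others to zero, and write the result as $\Phi^\top\Phi$, where $\Phi$ has $N$ rows.
> 5. For each $x$ and $s$, return $w_{x,s}=\Phi\omega_{D,s}$, using the certificate of $x$.

**Proposition 3.2.** *CE always stops within $L_{\max}d^2\ln(K/\delta)\,(2ND/\zeta)^C$ steps. With probability at least $1-\delta$, it returns vectors $w_{x,s}\in\mathbb R^N$ such that*
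$$\big|w_{x,s}^\top w_{x',s'}-\langle b_{x,D,s},b_{x',D,s'}\rangle\big|\le\zeta\qquad\text{for all }x,x',s,s'.\tag{3.4}$$

**Level-wise Selection (LS).** Put $h=\varepsilon/8$. The *levels* are the points $\frac14,\frac14+h,\frac14+2h,\dots$ of $[\frac14,\frac34]$. A *$(D,B,\Gamma)$-detector* for level $v$ is a polynomial
$$\phi_v(u)=\sum_{s=0}^D\beta_{v,s}\binom Dsu^s(1-u)^{D-s}$$
such that
$$|\beta_{v,s}|\le B,\qquad|\phi_v|\le\Gamma^{-3}\text{ on }[0,v-h],\qquad\phi_v\ge1\text{ on }[v,1].\tag{3.5}$$
The degree $D$ determines the segment length. The bound $B$ determines the accuracy required of CE.

> **Algorithm 2: Level-wise Selection**
> 1. Run CE with $\zeta=\bar p/(32\Gamma^4B^2(D+1)^2)$, and set $\hat a_{x,v}=\sum_s\beta_{v,s}w_{x,s}$.
> 2. Set $V=\frac{\bar p}{8\Gamma^2}I_N$.
> 3. Go through the levels $v$ from highest to lowest, and through all arms $x$ at each level. If $\hat a_{x,v}^\top V^{-1}\hat a_{x,v}>\Gamma^2$, accept $(x,v)$ and add $\hat a_{x,v}\hat a_{x,v}^\top$ to $V$.
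> 4. Return the arms of the accepted pairs.

### 3.3 Theoretical Guarantee of PS$\varepsilon$BLI

**Theorem 3.3.** *Let $U=L_{\max}d^2\ln(K/\delta)$. PS$\varepsilon$BLI can be configured to give each of the following guarantees. The bounds on $\tau$ hold on every sample path.*

*(a) Let $\alpha\in(0,1]$ and $\Gamma=(12N/\bar p)^{1/\alpha}$. If $L_{\min}\ge C\varepsilon^{-2}\ln\Gamma$, it is PAC with size $(1+\alpha)N$, and*
$$\tau\le U\,(\Gamma/\varepsilon)^C.$$

*(b) Let $1\le k\le\varepsilon^{-1/2}$ and $\Gamma=12kN/\bar p$. If $L_{\min}\ge Ck^{-3}\varepsilon^{-2}\ln\Gamma$, it is PAC with size $50kN$, and*
$$\tau\le U\,\varepsilon^{-C}\,\Gamma^{Ck}.$$

*(c) If $L_{\min}\ge C\varepsilon^{-1}\ln N$, it is PAC with size $N$, and*
$$\tau\le U\,\bar p^{-C}N^{C/\varepsilon}.$$

Part (a) uses a binomial tail as the detector, and $\alpha=1$ gives the result announced in the introduction. Part (b) composes a shorter binomial tail with a Chebyshev polynomial. Part (c) replaces LS by a barycentric spanner. The proofs are in Appendix E. Apart from sampling, the algorithm uses only linear algebra and the feasibility problems (3.3), which are convex when the estimates are accurate.

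## 4 Lower Bound on the Sample Complexity

**Theorem 4.1.** *Let $k$ be an integer with $1\le k\le c\varepsilon^{-1/2}$. Put $r=\lfloor\ln N/\ln(6k)\rfloor$, and suppose that $2^r\ge6k$. Let $\bar p\le1/(2N)$, $M\le2^rN$ and $L_{\min}=L$. There is an arm set with $d\le r$ and $K\le16N^2$ for which the following hold.*

*(a) If $L\le kr$, no algorithm is PAC with size $M$.*

*(b) If $L\le cr/(k^3\varepsilon^2)$, every algorithm that is PAC with size $M$ has*
$$\mathbb E[\tau]\ge L\,2^{kr}/16$$
*on some instance.*

*Both statements remain true if the changepoints are revealed. The hard instances have returns $\pm1/2$, and any two of their contexts differ by at least $2\varepsilon$ on some arm.*

The proof, in Appendix F, constructs many distributions on at most $N$ contexts. They have the same moments up to degree $kr$ but require different lists. A segment of length $L\le kr$ reveals nothing beyond these moments. Under the condition of part (b), it reveals exponentially little more.

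## 5 On the Optimality of PS$\varepsilon$BLI

Fix any exponent $a$. Taking $k$ to be a large constant in Theorem 4.1 gives a constant $c_a>0$ with the following property. If $\varepsilon\le c_a$, $N\ge1/c_a$, $\bar p=1/(2N)$ and
$$L_{\min}\le c_a\,\varepsilon^{-2}\ln N,$$
then finding a valid list of $2N$ arms takes more than $N^a$ segments in the worst case. By Theorem 3.3(a), length $C\varepsilon^{-2}\ln N$ permits a polynomial of fixed degree. In this sense the threshold is $\Theta(\varepsilon^{-2}\ln N)$.

The bounds also nearly agree below the threshold. Fix
$$\bar p=\tfrac1{2N},\qquad\delta=\tfrac14,\qquad L_{\min}=L,\qquad L_{\max}=2L,\qquad M=50N/\sqrt\varepsilon .$$
Let $T^*$ be the minimax value of $\mathbb E[\tau]$ for PAC algorithms with size $M$, over instances with $K\le16N^2$. Set $T^*=\infty$ if there is no such algorithm.

**Corollary 5.1.** *There are universal constants $\varepsilon_0,\kappa_0,c,C$ such that the following hold for $\varepsilon\le\varepsilon_0$, $N\ge N_0(\varepsilon)$ and $\kappa=\ln N/(\varepsilon^2L)$.*

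*(i) If $\kappa\le\kappa_0$, then $T^*/L\le N^C$.*

*(ii) If $\kappa_0\le\kappa\le c\varepsilon^{-3/2}$, then*
$$\frac{c\,\kappa^{1/3}}{(\ln\kappa)^{4/3}}\ \le\ \frac{\ln(T^*/L)}{\ln N}\ \le\ C\kappa^{1/3}.$$

*(iii) If $\kappa\ge C\varepsilon^{-3/2}\ln(1/\varepsilon)$, then $T^*=\infty$.*

## 6 Conclusion and Future Work

Finding a good arm for every context requires neither change detection nor context alignment. It is possible with segments that are exponentially shorter in $N$ than those needed to recognize a context, and the required length is now known up to a constant factor.

Three questions remain. **Firstly,** can a list of at most $N$ arms be found at length $O(\varepsilon^{-2}\ln N)$ with a polynomial of fixed degree? **Secondly,** can the factor $(\ln\kappa)^{4/3}$ in Corollary 5.1 be removed? **Finally,** what is the best polynomial above the threshold?

# Appendices

Appendix A lists limitations and Appendix B collects standard facts. Appendices C to E prove the upper bounds. Appendix F proves the lower bound, and Appendix G proves Corollary 5.1.

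## A Limitations

The polynomials in Theorem 3.3 have large degree, and we have not optimized them. The returned list may contain arms that are not $\varepsilon$-best for any context. Like the algorithms of [1], ours needs bounds on $N$ and on the segment lengths. The lower bound uses two-valued returns, and we do not claim it for every fixed additive noise law.

## B Auxiliary Results

By the Kiefer–Wolfowitz theorem [18], the matrix $A=\mathbb E_{z\sim\lambda^*}[zz^\top]$ satisfies $x^\top A^{-1}x\le d$ for all $x\in\mathcal X$.

Let $\nu>0$, let $a,a_1,a_2,\dots$ be finitely many vectors in $\mathbb R^N$, and put $V=\nu I+\sum_ia_ia_i^\top$. Then
$$a^\top V^{-1}a=\min_\omega\Big\{\|\omega\|_2^2+\nu^{-1}\Big\|a-\sum_i\omega_ia_i\Big\|_2^2\Big\},\tag{B.1}$$
$$\det(V+aa^\top)=(1+a^\top V^{-1}a)\det V,\qquad\frac{\det V}{\nu^N}\le\Big(1+\frac{\sum_i\|a_i\|_2^2}{N\nu}\Big)^N.\tag{B.2}$$
The right side of (B.1) is the least squared norm of a solution $(\omega,z)$ of $a=\sum_i\omega_ia_i+\sqrt\nu\,z$, which gives the identity. The statements in (B.2) are the matrix determinant lemma and the AM–GM inequality for eigenvalues.

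## C Analysis of TSP: Proof of Lemma 3.1

**The statistics.** Turn the first $2D$ returns of a probe into coins. Let $z_1,z_2$ be its last two arms, with returns $Y^{(1)},Y^{(2)}$, and put
$$\hat u_i=\tfrac12+\tfrac14x^\top A^{-1}z_iY^{(i)}.$$
Under context $j$, this variable has mean $u_x(j)$. Moreover,
$$|\hat u_i|\le\tfrac12+\tfrac d2\le d,\qquad\mathbb E[\hat u_i^2]\le\tfrac12+\tfrac12\mathbb E(x^\top A^{-1}z_i)^2\le d.$$
For given indices $x,e,m,s,m',s'$, define
$$\psi=\mathbf 1\{s\text{ heads in the first }m\text{ coins of block 1}\}\;\mathbf 1\{s'\text{ heads in the first }m'\text{ coins of block 2}\}\prod_{i=1}^e\hat u_i,$$
where the two blocks consist of the pulls of $y$ and of $y'$.

Given the contexts of the $n$ pulls, the factors of $\psi$ are independent. Hence $|\psi|\le d^2$, the conditional mean of $\psi$ lies in $[0,1]$, and its conditional second moment is at most $d^2$. If the probe lies within one segment, the mean of $\psi$ is the target
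$$\mu=\langle b_{y,m,s},u_x^eb_{y',m',s'}\rangle.$$
Let $\mu_i\in[0,1]$ be its mean when the first $i$ pulls share one random context and the others share an independent one.

**The rounds.** Put $W=\lceil4n/\xi\rceil$. A round lasts $W+2n+L_{\max}$ steps. Draw a start $t$ uniformly from its first $W$ steps, and independently a stride $\sigma$ uniformly from $\{1,2\}$. Make the $i$th pull of the probe at time $t+\sigma(i-1)$. At all other times, pull a fixed arm and discard the return. Record
$$Z=4\psi\quad\text{if }\sigma=1,\qquad Z=-2\psi\quad\text{if }\sigma=2.$$
The estimate is the average of $Z$ over the rounds.

The rounds follow a deterministic schedule, and their last $L_{\max}$ steps are unused. So the sets of segments that can be probed in different rounds are disjoint. Conditionally on the probes of earlier calls, the rounds of a call are therefore independent and see fresh contexts.

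**The bias.** Since $2n\le L_{\min}$, a probe straddles at most one changepoint. Let $\pi(i)=\mathbb P[t+i\in\mathcal C]$. Then
$$\mathbb E[\psi\mid\sigma=1]=\mu+\sum_{i=1}^{n-1}\pi(i)(\mu_i-\mu),$$
$$\mathbb E[\psi\mid\sigma=2]=\mu+\sum_{i=1}^{n-1}\big(\pi(2i-1)+\pi(2i)\big)(\mu_i-\mu).$$
The number $W\pi(i)$ counts the changepoints in a window of length $W$. Shifting that window by at most $L_{\min}$ removes at most one changepoint and adds at most one. Thus $|\pi(i)-\pi(i')|\le1/W$ for $1\le i,i'\le2n$, and
$$|\mathbb E Z-\mu|=\Big|\sum_{i=1}^{n-1}\big(2\pi(i)-\pi(2i-1)-\pi(2i)\big)(\mu_i-\mu)\Big|\le\frac{2n}W\le\frac\xi2 .$$

**Concentration.** We have $\mathbb EZ^2\le10d^2$ and $|Z-\mathbb EZ|\le8d^2$. By Bernstein's inequality, the average over $J$ rounds differs from its mean by more than $\xi/2$ with probability at most
$$2\exp\Big(-\frac{J\xi^2/4}{20d^2+8d^2\xi/3}\Big)\le2\exp\Big(-\frac{J\xi^2}{100d^2}\Big).$$
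The stated number of rounds makes this at most $\delta'$. ∎

## D Analysis of CE: Proof of Proposition 3.2

CE makes at most $S_{\max}^2$ calls to TSP. The quantities $S_{\max}$, $Q$ and $1/\xi$ are polynomial in $2ND/\zeta$, so Lemma 3.1 gives the bound on the number of steps.

Each call produces at most $3K(D+1)^4$ estimates. By a union bound, with probability at least $1-\delta$ they all have error at most $\xi$. We work on this event.

The form $\|f_\omega+u_xf_{\omega'}\|^2$ has a matrix of order at most $2Q$, so its estimate has operator-norm error at most $2Q\xi$. Since $32Q\xi=\gamma^2$, it follows that
$$\|f_\omega+u_xf_{\omega'}\|^2\le\hat F_x(\omega,\omega')\le\|f_\omega+u_xf_{\omega'}\|^2+\gamma^2\qquad\text{if }\|\omega\|_2,\|\omega'\|_2\le2.\tag{D.1}$$
The function tested in (3.3) is the residual
$$\varrho_{m,s}=f_{\omega_{m,s}}-(1-u_x)f_{\omega_{m-1,s}}-u_xf_{\omega_{m-1,s-1}}.$$

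**Step 1: an arm without a certificate doubles a determinant.** Let
$$V_S=\gamma^2I+\sum_{b\in\mathcal B(S)}bb^\top .$$
This matrix is built from the true features and is used only in the analysis.

Suppose that every feature $b=b_{x,m,s}$ with $m\le D$ satisfies $b^\top V_S^{-1}b\le1$. By (B.1), there are vectors $\omega_{m,s}$ of norm at most $1$ with $\|f_{\omega_{m,s}}-b_{x,m,s}\|\le\gamma$. For $m=0$ we take the prescribed vector, which has no error. Both $u_x$ and $1-u_x$ are at most $3/4$, so (3.2) gives $\|\varrho_{m,s}\|\le2.5\gamma$. By (D.1), the left side of (3.3) is at most $7.25\gamma^2$. Hence $x$ has a certificate.

An arm without a certificate therefore has a feature with $b^\top V_S^{-1}b>1$. By (B.2), appending this arm at least doubles $\det V_S$.

**Step 2: CE does not abort.** The squared norms of the features of one arm sum to at most $D+1$. Suppose that step 3 finds an arm without a certificate $i=\upsilon N$ times, with $\upsilon\ge1$. Step 1 and (B.2) give
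$$2^\upsilon\le1+\frac{(i+1)(D+1)}{N\gamma^2}\le\frac{3\upsilon(D+1)}{\gamma^2}.$$
Since $\upsilon\le2\cdot2^{\upsilon/2}$, we get $\upsilon\le2\log_2(6(D+1)/\gamma^2)$. This bound is trivial if $\upsilon<1$. Thus $i\le S_{\max}-1$, and CE reaches step 4 with a certificate for every arm.

**Step 3: certificates are accurate.** Fix a certificate for $x$, and put
$$e_{m,s}=f_{\omega_{m,s}}-b_{x,m,s},\qquad E_m^2=\sum_s\|e_{m,s}\|^2.$$
Then $E_0=0$ and
$$e_{m,s}=(1-u_x)e_{m-1,s}+u_xe_{m-1,s-1}+\varrho_{m,s}.$$
By (3.3) and (D.1), $\|\varrho_{m,s}\|\le3\gamma$.

For each fixed context, the first two terms apply a convex combination of the identity and a shift to the sequence indexed by $s$. This does not increase its Euclidean norm. Hence $E_m\le E_{m-1}+3\gamma\sqrt{m+1}$, and
$$E_D\le3\gamma(D+1)^2=0.3\zeta.$$
Features have norm at most $1$. Replacing two features of degree $D$ by their certified approximations therefore changes their inner product by at most $0.6\zeta+0.09\zeta^2\le0.7\zeta$.

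**Step 4: truncation.** The true Gram matrix $G$ of $\mathcal B(S)$ is positive semidefinite and has rank at most $N$. Its symmetrized estimate is within $Q\xi$ in operator norm. By Weyl's inequality, every discarded eigenvalue has absolute value at most $Q\xi$. Thus
$$\|\Phi^\top\Phi-G\|_{\rm op}\le2Q\xi\le0.1\zeta.$$
Certificate vectors have norm at most $1$, so this bound and Step 3 give (3.4). ∎

## E Upper Bound of PS$\varepsilon$BLI: Proof of Theorem 3.3

### E.1 Selection

**Lemma E.1.** *Let $B\ge2$ and $\Gamma\ge12$, and suppose that*
$$M:=N\Big(1+\frac{\ln(18B^2/\bar p)}{\ln(\Gamma^2/2)}\Big)\le\Gamma^2 .$$
*If LS uses $(D,B,\Gamma)$-detectors and (3.4) holds, then it returns a valid list of at most $M$ arms.*

*Proof.* Let $a_{x,v}=\phi_v(u_x)=\sum_s\beta_{v,s}b_{x,D,s}$, so that $\|a_{x,v}\|\le B$. By (3.4), the Gram matrices of the families $(a_{x,v})$ and $(\hat a_{x,v})$ differ entrywise by at most
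$$\zeta'=B^2(D+1)^2\zeta=\frac{\bar p}{32\Gamma^4}.$$

*Size.* Suppose that $\upsilon N$ pairs are accepted, with $\upsilon\ge1$. Each acceptance multiplies $\det V$ by more than $\Gamma^2$. By (B.2),
$$\Gamma^{2\upsilon}\le1+\frac{8\Gamma^2\upsilon(B^2+\zeta')}{\bar p}\le\frac{9\Gamma^2\upsilon B^2}{\bar p}.$$
Using $\upsilon\le2^\upsilon$, we obtain $(\Gamma^2/2)^{\upsilon-1}\le18B^2/\bar p$. So at most $M$ pairs are accepted.

*Validity.* Let $p_j\ge\bar p$, and let $x$ be a best arm under context $j$. Choose the level $v$ with $v\le u_x(j)<v+h$. If $(x,v)$ was accepted, there is nothing to prove.

Otherwise, let $(x_i,v_i)$ be the pairs accepted before $(x,v)$ was examined. All of them have $v_i\ge v$. By (B.1), there is a vector $\omega$ with
$$\|\omega\|_2\le\Gamma,\qquad\Big\|\hat a_{x,v}-\sum_i\omega_i\hat a_{x_i,v_i}\Big\|_2^2\le\frac{\bar p}8 .$$
In particular, $\|\omega\|_1\le\Gamma\sqrt M\le\Gamma^2$. Passing to the true Gram matrix,
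$$\Big\|a_{x,v}-\sum_i\omega_ia_{x_i,v_i}\Big\|^2\le\frac{\bar p}8+(1+\Gamma^2)^2\zeta'\le\frac{\bar p}4 .$$
Now $a_{x,v}(j)\ge1$, so (3.1) gives $\sum_i\omega_ia_{x_i,v_i}(j)\ge\frac12$. Hence some $i$ satisfies
$$|a_{x_i,v_i}(j)|\ge\frac1{2\Gamma^2}>\Gamma^{-3}.$$
By (3.5), this forces
$$u_{x_i}(j)>v_i-h\ge v-h>u_x(j)-2h.$$
Therefore $x_i^\top\theta_j>x^\top\theta_j-8h=x^\top\theta_j-\varepsilon$. ∎

### E.2 Proof of Part (a)

Take $D=\lceil2h^{-2}\ln(2\Gamma^3)\rceil$ and
$$\phi_v(u)=2\,\mathbb P\big[\mathrm{Bin}(D,u)\ge D(v-h/2)\big].$$
Its coefficients are $0$ or $2$. By Hoeffding's inequality, the probability is at most $e^{-Dh^2/2}\le\Gamma^{-3}/2$ for $u\le v-h$, and at least $1-\Gamma^{-3}/2$ for $u\ge v$. So $\phi_v$ is a $(D,2,\Gamma)$-detector.

Since $\Gamma^2/2\ge(72/\bar p)^{1/\alpha}$, Lemma E.1 applies with $M\le(1+\alpha)N\le\Gamma^2$. The assumption on $L_{\min}$ ensures $L_{\min}\ge4D+4$. Finally, $D$ and $1/\zeta$ are polynomial in $\Gamma/\varepsilon$, so Proposition 3.2 bounds $\tau$ as claimed. ∎

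### E.3 Proof of Part (b)

Put
$$\ell=\lceil k^{-4}\varepsilon^{-2}\rceil\le2k^{-4}\varepsilon^{-2},\qquad q=\lceil6k\ln(2\Gamma^3)\rceil\le21k\ln\Gamma .$$
We construct an $(\ell q,5^q,\Gamma)$-detector for each level $v$.

**A weak detector.** Let $g_i(u)=\mathbb P[\mathrm{Bin}(\ell,u)>i]$. Then $g_i'(u)=\ell\,\mathbb P[\mathrm{Bin}(\ell-1,u)=i]$.

By Chebyshev's inequality, $\mathrm{Bin}(\ell-1,u)$ is within $\sqrt\ell$ of its mean with probability at least $3/4$. As $u$ ranges over $[v-h,v]$, that mean moves by at most $\ell h\le\sqrt\ell$. So there is a set $I$ of at most $4\sqrt\ell$ integers with $\sum_{i\in I}g_i'(u)\ge3\ell/4$ throughout $[v-h,v]$. Integrating, we find an increasing function $g=g_i$ with
$$g(v)-g(v-h)\ge\frac3{16}\sqrt\ell\,h\ge\frac3{128k^2}.\tag{E.1}$$

**Amplification.** Let $T_q$ be the Chebyshev polynomial of degree $q$, and set
$$\phi_v(u)=\Gamma^{-3}\,T_q\big(1+g(u)-g(v-h)\big).$$
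For $u\le v-h$ the argument lies in $[0,1]$, so $|\phi_v(u)|\le\Gamma^{-3}$. For $u\ge v$, we use (E.1) and the inequality $T_q(1+z)\ge\frac12(1+\sqrt{2z})^q$, valid for $z\ge0$. They give
$$\Gamma^3\phi_v(u)\ge\tfrac12\Big(1+\frac1{5k}\Big)^q\ge\tfrac12e^{q/(6k)}\ge\Gamma^3.$$

**The coefficients.** Split $\ell q$ independent coins of bias $u$ into $q$ blocks of size $\ell$. Define
$$G_m=1+\mathbf 1\{\text{block }m\text{ has more than }i\text{ heads}\}-g(v-h)\in[0,2].$$
Set $X_0=1$, $X_1=G_1$ and $X_{m+1}=2G_{m+1}X_m-X_{m-1}$. By independence and the Chebyshev recurrence, $\mathbb EX_q=\Gamma^3\phi_v(u)$. By induction, $|X_m|\le5^m$.

Hence we may take $\beta_{v,s}=\Gamma^{-3}\mathbb E[X_q\mid s\text{ heads in total}]$. This number does not depend on $u$, and its absolute value is at most $B=5^q$.

**Conclusion.** We have $D=\ell q\le42k^{-3}\varepsilon^{-2}\ln\Gamma$, so the assumption on $L_{\min}$ ensures $L_{\min}\ge4D+4$. Also,
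$$\ln(18B^2/\bar p)\le69k\ln\Gamma,\qquad\ln(\Gamma^2/2)\ge\tfrac32\ln\Gamma.$$
Lemma E.1 therefore applies with $M\le(1+46k)N\le50kN\le\Gamma^2$. Since $B\le\Gamma^{34k}$, Proposition 3.2 gives the bound on $\tau$. ∎

### E.4 Proof of Part (c)

Run CE with
$$D=\Big\lceil\frac{3\ln(4N)}\varepsilon\Big\rceil,\qquad\zeta=\frac{\bar p\,16^{-D}}{4(2N+1)^2}.$$
Return at most $N$ arms $x_i$ such that every $w_{x,D}$ equals $\sum_i\omega_iw_{x_i,D}$ for some coefficients with $|\omega_i|\le2$. A maximum-volume basis among the vectors $w_{x,D}$ has this property by Cramer's rule, and [13] gives an efficient construction.

Recall that $b_{x,D,D}=u_x^D$. By (3.4),
$$\Big\|u_x^D-\sum_i\omega_iu_{x_i}^D\Big\|^2\le(2N+1)^2\zeta=\frac{\bar p\,16^{-D}}4.$$
Let $p_j\ge\bar p$, and let $x$ be a best arm under context $j$. By (3.1), the error at $j$ is at most $4^{-D}/2\le u_x(j)^D/2$. So some $i$ satisfies
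$$u_{x_i}(j)^D\ge\frac{u_x(j)^D}{4N}.$$
If $x_i$ were not $\varepsilon$-best, we would have $u_{x_i}(j)<u_x(j)-\varepsilon/4\le(1-\varepsilon/3)u_x(j)$. This is impossible, because $(1-\varepsilon/3)^D\le1/(4N)$. The list is therefore valid, and Proposition 3.2 gives the bound on $\tau$. ∎

## F Analysis of the Lower Bound: Proof of Theorem 4.1

Put $D=kr$. The assumption $2^r\ge6k$ implies $r\ge3$. All segments will have length exactly $L$, and the algorithm may know this.

**Step 1: arms and contexts.** Let $K=16\cdot2^rN\le16N^2$ and $\rho=1/(600k)$. Since $N<(6k)^{r+1}\le4^r(6k)^{r-1}$ and $r\ge3$,
$$K\le16\cdot8^r(6k)^{r-1}\le\rho^{-(r-1)}.$$
By comparing volumes, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^{r-1}$ has at least $\rho^{-(r-1)}$ points. Take $K$ of them and lift them to the unit sphere of $\mathbb R^r$ by $z\mapsto(z,\sqrt{1-\|z\|_2^2})$. The resulting arm set $\mathcal X$ is still $\rho$-separated. If it does not span $\mathbb R^r$, we regard it as an arm set in its span.

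Let $R=4\varepsilon/\rho^2$. The assumption $k\le c\varepsilon^{-1/2}$ ensures $R\le1/2$. The candidate contexts are $Rz$ for $z\in\mathcal X$. Under context $Rz$, arm $x$ returns $\pm\frac12$ with probabilities $\frac12\pm Rx^\top z$. The mean is $Rx^\top z$, and the noise lies in $[-1,1]$.

Under context $Rz$, arm $z$ has mean $R$. Every other arm has mean at most $R(1-\rho^2/2)=R-2\varepsilon$. Thus $z$ is the only $\varepsilon$-best arm of this context, and distinct contexts differ by at least $2\varepsilon$ on some arm.

**Step 2: a prior on instances.** Let $P_0$ be the uniform distribution on $\mathcal X$. Consider the polytope of distributions on $\mathcal X$ whose moments of degree at most $D$ equal those of $P_0$. It is defined by nonnegativity and by at most
$$\binom{r+D}r\le\big(e(k+1)\big)^r\le(6k)^r\le N$$
linear equations. Every vertex $P$ therefore has at most $N$ atoms. It defines an admissible instance in which context $Rz$ has probability $P(z)$.

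Since $P_0$ lies in the polytope, there is a prior $\Pi$ on the vertices with $\mathbb E_\Pi[P]=P_0$.

Fix a list $\mathcal A$ with $|\mathcal A|\le M\le K/16$. If $\mathcal A$ is valid for $P$, it contains every atom of mass at least $\bar p$, so $P(\mathcal A)\ge1-N\bar p\ge\frac12$. But $\mathbb E_\Pi[P(\mathcal A)]\le\frac1{16}$. By Markov's inequality,
$$\Pi(\mathcal A\text{ is valid for }P)\le\tfrac18.\tag{F.1}$$

**Step 3: one segment.** We compare a vertex $P$ with the environment in which contexts are drawn from $P_0$. That environment has more than $N$ contexts, but the algorithm can still be run on it.

Fix the algorithm's internal randomness and the history before a segment. Within the segment, $x_t$ is then a function of $Y_1,\dots,Y_{t-1}$. If the algorithm stops, let it continue with a fixed arm.

Let $\mathbb E_*$ denote expectation under the uniform law on $\{\pm\frac12\}^L$. Under context $Rz$, the returns have the following density with respect to that law:
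$$\prod_{t=1}^L(1+\chi_t)=\sum_{m=0}^LH_m(z),\qquad\chi_t=4RY_tx_t^\top z.$$
Here $H_m$ is the $m$th elementary symmetric polynomial of $\chi_1,\dots,\chi_L$. For fixed returns, $H_m(z)$ is a homogeneous polynomial of degree $m$ in $z$. The terms with $m\le D$ thus have the same average under $P$ and $P_0$. So the total variation distance between the two laws of the segment is at most
$$\max_{z\in\mathcal X}\sum_{m>D}\mathbb E_*|H_m(z)|.$$

Under $\mathbb E_*$, the $\chi_t$ are martingale differences with $|\chi_t|\le2R$. Let $H_m^{(t)}$ be the elementary symmetric polynomial of the first $t$ of them. From $H_m^{(t)}=H_m^{(t-1)}+\chi_tH_{m-1}^{(t-1)}$ we get
$$\mathbb E_*\big(H_m^{(t)}\big)^2\le\mathbb E_*\big(H_m^{(t-1)}\big)^2+4R^2\,\mathbb E_*\big(H_{m-1}^{(t-1)}\big)^2 .$$
By induction, $\mathbb E_*H_m^2\le\binom Lm(4R^2)^m$. The total variation distance is therefore at most
$$\Delta=\sum_{m>D}\binom Lm^{1/2}(2R)^m .$$

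If $L\le D$, then $\Delta=0$. The condition of part (b), with $c$ small enough, implies $L\le D/(16eR^2)$. In that case $\binom Lm\le(eL/m)^m$ gives $\Delta\le\sum_{m>D}2^{-m}=2^{-D}$.

**Step 4: many segments.** Contexts are independent across segments. Coupling the two environments one segment at a time shows that their first $J$ segments are within $J\Delta$ in total variation.

Let $\mathcal E_P$ be the event that the algorithm stops by time $JL$ and returns a list of at most $M$ arms that is valid for $P$. In the environment $P_0$, the law of the output does not depend on $P$. By (F.1),
$$\mathbb E_\Pi\,\mathbb P_P[\mathcal E_P]\le\mathbb E_\Pi\,\mathbb P_{P_0}[\mathcal E_P]+J\Delta\le\tfrac18+J\Delta.$$

For part (a), we have $\Delta=0$. Letting $J\to\infty$ shows that the average success probability is at most $1/8$, which contradicts $\delta\le1/4$.

For part (b), take $J=2^D/8$. The right side is then at most $1/4$. A PAC algorithm succeeds with probability at least $3/4$, so some vertex $P$ has $\mathbb P_P[\tau>JL]\ge1/2$. On that instance, $\mathbb E[\tau]\ge L2^{kr}/16$. ∎

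## G Proof of Corollary 5.1

**Upper bounds.** Let $C_1$ be the constant of Theorem 3.3, and take $k=\max\{1,(3C_1\kappa)^{1/3}\}$. In cases (i) and (ii) we have $k\le\varepsilon^{-1/2}$, provided $c$ and $\varepsilon_0$ are small enough.

For large $N$ we have $\Gamma=24kN^2\le N^3$. Hence $L=\ln N/(\kappa\varepsilon^2)$ meets the condition of Theorem 3.3(b), and the list has size at most $50kN\le M$. Since $d\le K\le16N^2$, and $1/\varepsilon\le N$ for large $N$, we obtain $T^*/L\le N^{O(k)}$.

**Lower bounds.** For $N\ge N_0(\varepsilon)$, every integer $1\le k\le\varepsilon^{-1/2}$ satisfies $2^r\ge50/\sqrt\varepsilon$. So the conditions $2^r\ge6k$ and $M\le2^rN$ of Theorem 4.1 hold.

In case (ii), take $k=\lfloor c'(\kappa/\ln\kappa)^{1/3}\rfloor$ for a small constant $c'$. If $\kappa_0$ is large enough, then $k\ge1$, $6k\le\kappa$ and $r\ge\ln N/(2\ln\kappa)$. For $c'$ small enough, $k$ lies in the range allowed by Theorem 4.1, and $L$ satisfies the condition of its part (b). Thus
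$$\ln(T^*/L)\ge kr\ln2-\ln16\ge\frac{c\,\kappa^{1/3}\ln N}{(\ln\kappa)^{4/3}}.$$

In case (iii), take the largest integer $k$ allowed by Theorem 4.1. Then
$$kr=\Omega\Big(\frac{\ln N}{\sqrt\varepsilon\,\ln(1/\varepsilon)}\Big).$$
For $C$ large enough this gives $L\le kr$, and Theorem 4.1(a) applies. ∎
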